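# The Optimal Rate of Spatio-Temporal Decomposition of Sum-of-Squares Programs for the Region of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting the time and state space improves sum-of-squares approximations of the region of attraction, and the split positions can be optimized numerically. This paper determines how much can be gained. We prove that the split program converges at a fixed relaxation order as the splits are refined. With $m$ intervals per axis and polynomials of degree $p$ in each variable, its error has the exact order $(\log m/(mp))^{p/(p+1)}$, under natural controllability and regularity assumptions and uniformly for $p\le c\log m$. Equidistant splits attain this order. No choice of the time splits, and no partition of the state space into any number of cells, improves it. For systems without control, the logarithm disappears. The results apply to the double integrator and the Brockett integrator, and show that splitting gives a polynomial saving in program size.

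## 1 Introduction

This work concerns the accuracy of sum-of-squares (SOS) approximations of the region of attraction (ROA) of a polynomial control system.

Henrion and Korda [1] introduced a hierarchy of semidefinite programs (SDPs) whose values converge to the volume of the ROA as the degree grows. Cibulka, Korda and Haniš [2] split the time and state space into cells, so that degree can be traded for a larger number of small SDP blocks. They proved convergence as the degree grows and left a quantitative description of the trade-off open. Holtorf, Edelman and Rackauckas [4] observed a similar trade-off in stochastic optimal control. In [3], the authors of [2] asked how the splits should be placed, and minimized the optimal value over the split positions by a gradient method.

To our knowledge, it was not known whether splitting converges at a fixed degree, or how small the value minimized in [3] can be. We answer both questions in terms of
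$$\omega_{m,p}=\Big(\frac{\log m}{mp}\Big)^{p/(p+1)},$$
where $m$ is the number of intervals per axis and $p$ is the degree in each variable.

- Equidistant splits converge for every $p\ge1$, at a relaxation order that exceeds $p$ by a constant. No regularity of the ROA is needed. Under a mild regularity assumption, the error is $O(\omega_{m,p})$ (Theorem 1).
- Under a controllability assumption, every splitting with $m$ time intervals has error at least $c\,\omega_{m,p}$, whatever the number and shape of the state cells (Theorem 2). Optimizing the splits therefore gains at most a constant factor, and splitting only the state space does not converge.
- Without control, the exact order at fixed $p$ is $m^{-p/(p+1)}$ (Theorem 3).

The lower bounds concern the optimal value, which is the objective of [3] and certifies the volume error of the approximating set. That volume error itself may be smaller.

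Existing rates for moment-SOS hierarchies [5, 6], including the optimal bounds for polynomial optimization announced in [7], let the degree grow on a fixed domain. The exponent $p/(p+1)$ is familiar from difference schemes for transport with discontinuous data [8, 9]. Here it arises for an optimization over all certificates and all meshes. Our construction uses a value function of the type in [10], perturbation before smoothing as in [11], serendipity interpolation [12], and high-degree perturbations of polynomials in the spirit of [13].

**Structure of the paper.** Sections 2 and 3 define the ROA and the split program. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats systems without control. Examples and program sizes are in Section 7, and Section 8 concludes.

**Notation.** The Lebesgue measure is $\lambda$, and $a_+=\max(a,0)$. The operator $\mathcal T_k$ keeps the terms of a power series that have total degree less than $k$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the problem data.

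## 2 Problem Statement

Consider the polynomial system
$$\dot x=f(t,x,u),\qquad t\in[0,T],\quad x\in X\subset\mathbb R^n,\quad u\in U\subset\mathbb R^{n_u}. \tag{1}$$
Here $X$ is a box with interior $\Omega$, the set $U$ is nonempty, compact and basic semialgebraic, and the target $X_T=\{x\in X: g_j(x)\ge0\ \forall j\}$ is nonempty, with finitely many polynomials $g_j$. The ROA $X_0$ consists of the initial states from which some measurable control keeps the state in $X$ and brings it to $X_T$ at time $T$. As in [1], the sets $f(t,x,U)$ are assumed convex, so $X_0$ is compact.

We normalize to $T=1$ and $X=[0,1]^n$, and write
$$N=n+1,\qquad z=(t,x)\in Z=[0,1]^N,\qquad F=(1,f),\qquad \mathcal Lv=\nabla v\cdot F.$$
A tilde on $f$, $F$ or $g_j$ denotes the Lipschitz extension obtained by first projecting onto $Z$ or $X$. Define
$$V(t,x)=\inf_{u(\cdot)}\max\Big\{\max_{t\le s\le1}\operatorname{dist}(x(s),X),\ \max_j\big(-\tilde g_j(x(1))\big)\Big\}, \tag{2}$$
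where $\dot x=\tilde f$ and $x(t)=x$. By Gronwall's inequality, $V$ is Lipschitz. The set
$$X_0^\delta=\{x\in X:V(0,x)\le\delta\}$$
is the ROA with tolerance $\delta$ in the constraints. By Filippov's compactness theorem, these sets decrease to $X_0$ as $\delta\downarrow0$. Hence $\lambda(X_0^\delta)\to\lambda(X_0)$.

### Motivation example

For the double integrator $\dot x_1=x_2$, $\dot x_2=u$, the work [3] obtains a clear improvement by optimizing two splits on each state axis. We shall see that, at a fixed degree, further state splits cannot push the error below a positive constant. If time is split as well, then already for $p=2$ the error has order $(\log m/m)^{2/3}$, for both equidistant and optimal splits.

## 3 The split program

### 3.1 Polynomial formulation

Let the splits $\theta$ divide $[0,1]$ into intervals $[T_k,T_{k+1}]$ and $X$ into axis-aligned boxes $X_i$. The program of [2, 3] minimizes $\sum_i\int_{X_i}w_i\,d\lambda$ subject to
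$$\begin{aligned}
&\mathcal Lv_{i,k}\le0 &&\text{on }[T_k,T_{k+1}]\times X_i\times U, &&\text{(3a)}\\
&w_i\ge0,\quad w_i\ge1+v_{i,1}(0,\cdot) &&\text{on }X_i, &&\text{(3b)}\\
&v_{i,k}(1,\cdot)\ge0\ \text{ for the last }k &&\text{on }X_T\cap X_i, &&\text{(3c)}\\
&v_{i,k}(T_{k+1},\cdot)\ge v_{i,k+1}(T_{k+1},\cdot) &&\text{on }X_i, &&\text{(3d)}\\
&(v_{a,k}-v_{b,k})\,\nu_{a,b}^\top f\ge0 &&\text{on }[T_k,T_{k+1}]\times(X_a\cap X_b)\times U. &&\text{(3e)}
\end{aligned}$$
The unit normal $\nu_{a,b}$ points from $X_a$ to $X_b$. We write $v,w$ for the resulting piecewise functions, with $v$ right-continuous in $t$.

Every feasible point satisfies $X_0\subset\{v(0,\cdot)\ge0\}$ [2, Theorem 1]. The objective minus $\lambda(X_0)$ therefore bounds the volume error of this outer approximation.

### 3.2 Sum-of-squares relaxation

For a set described by inequalities $\gamma_j\ge0$, let $\mathcal Q_d$ be the cone of polynomials $\sigma_0+\sum_j\sigma_j\gamma_j$, where the $\sigma_j$ are SOS and every summand has degree at most $d$. An interval $[a,b]$ is described by $(s-a)(b-s)\ge0$.

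The relaxation of order $d$ replaces (3a)–(3d) by membership in the corresponding cones $\mathcal Q_d$, and replaces (3e) by the SOS certificates of [3]. We use only two facts about the latter: they imply (3e), and they hold with zero multipliers when $v$ is continuous.

We also require each $v_{i,k}$ to have degree at most $p$ in each variable. The program of [3] is the case $p=d$. The *error* $E_{p,d}(\theta)$ is the optimal value minus $\lambda(X_0)$. We denote by $\theta_m$ the splitting of all $N$ axes into $m$ equal intervals.

## 4 Convergence with equidistant splits

Let $\mathcal W$ be the finite-dimensional space of polynomials in $u$ spanned by the components of $F(z,\cdot)$, $z\in Z$.

**Assumption 1.** There is $d_U$ such that every element of $\mathcal W$ that is nonnegative on $U$ belongs to $\mathcal Q_{d_U}(U)$.

This holds with $d_U=2$ for control-affine systems when $U$ is a ball or a box, because $2(1+e^\top u)=|u+e|^2+(1-|u|^2)$ for a unit vector $e$.

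Let $d_f\ge1$ bound the degree of $f$ in $z$ and the degrees of the $g_j$. Put
$$d_0=n+d_f+d_U+1.$$

### 4.1 Certificates on one cell

Let $h=1/m$. On a space-time cell with lower corner $z_c$, write $z=z_c+h\zeta$ with $\zeta\in[0,1]^N$. For a power series in $\zeta$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients.

Fix a basis $e_l$ of $\mathcal W$ that contains $1$ and satisfies $|e_l|\le1$ on $U$. Set $\|\sum_le_l(u)q_l(\zeta)\|=\sum_l\|q_l\|$. For vectors, we add the norms of the components.

Hurwitz's SOS form of the arithmetic-geometric mean inequality [14] gives
$$1+\sum_j\zeta_j^{2k}\pm\zeta^\alpha\ \text{ is SOS whenever }|\alpha|\le2k. \tag{4}$$

**Lemma 1.** If $q=\sum_le_lq_l$ has degree at most $r$ in $\zeta$, then $(N+1)\|q\|+q\in\mathcal Q_{r+1+d_U}$ on the cell times $U$. Only the constraints on the variables that occur in $q$ are needed.

*Proof.* Take $2k\in\{r,r+1\}$ and $H=1+\sum_j\zeta_j^{2k}$. The identity
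$$2(H\pm e_l\zeta^\alpha)=(1\pm e_l)(H+\zeta^\alpha)+(1\mp e_l)(H-\zeta^\alpha),$$
together with (4) and Assumption 1, shows that $\|q\|H+q$ lies in the cone. So does $N+1-H$, because
$$1-s^{2k}=\big((1-s)^2+2s(1-s)\big)\sum_{i<k}s^{2i}.\qquad\square$$

The next lemma replaces a Gaussian by an SOS polynomial with almost no loss of degree. Put $R=10\sqrt N$.

**Lemma 2.** There is $\Lambda\geq 1$, depending only on $N$, with the following property. Let $p\ge1$, $2k\in\{p,p+1\}$ and $\Gamma(\xi)=\exp(a^\top\xi-b|\xi|^2)$, where $|a_j|\le2Rp$ and $0\le b\le p$. Then $S-\Lambda^{-p}$ is SOS, where
$$S=\mathcal T_{2k}\Gamma+\Lambda^p\sum_j\xi_j^{2k}.$$

*Proof.* Write $\Gamma=\prod_j\Gamma_j(\xi_j)$ and $M=e^{(2R+1)p}$. Each $\Gamma_j$ has coefficient norm at most $M$ and is at least $1/M$ on $[-1,1]$.

Let $l=\lfloor k/N\rfloor$. Put $s_j=\mathcal T_{2l}\Gamma_j+2M\xi_j^{2l}$ if $l\ge1$, and $s_j=1$ if $l=0$. For $l\ge1$ we have $s_j\ge\Gamma_j$ on $[-1,1]$ and $s_j\ge M$ outside this interval. In both cases $s_j-1/M$ is a nonnegative univariate polynomial, hence SOS. Thus $\prod_js_j-M^{-N}$ is SOS.

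The remainder $q=\mathcal T_{2k}\Gamma-\prod_js_j$ has coefficient norm at most $(4M)^N$. Its monomials have degree at most $2k$ and at least $\max(1,2l)\ge k/N$. Applying (4) to $\tau\xi$ with $\tau\ge1$ shows that
$$q+(4M)^N\tau^{-k/N}\Big(1+\tau^{2k}\sum_j\xi_j^{2k}\Big)$$
is SOS. Since $k\ge p/2$, we can choose $\tau$ independently of $p$ so that $(4M)^N\tau^{-k/N}\le M^{-N}/2$. Add the two SOS polynomials, and choose $\Lambda$ with $\Lambda^p\ge\max(\tau^{2k},2M^N)$. $\square$

### 4.2 Continuity across the splits

On each cell, define a serendipity interpolation operator by linearity from
$$\Pi\zeta^\alpha=\sum_{\mathcal I}\ \prod_{j\in\mathcal I}(\zeta_j^{\alpha_j}-\zeta_j)\prod_{j\notin\mathcal I}\zeta_j^{\min(\alpha_j,1)}.$$
The sum runs over the sets $\mathcal I\subset\{j:\alpha_j\ge2\}$ with $\sum_{j\in\mathcal I}\alpha_j\le p$.

**Lemma 3.** Let $\phi$ be an entire function. Then $\Pi\phi$ is continuous on $Z$. Its pieces have degree at most $p$ in each variable and total degree at most $p+n$. On each cell, $\|\Pi\phi\|\le3^N\|\phi\|$ and
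$$\|\phi-\Pi\phi\|\le C\|\phi-\mathcal T_p\phi\|,\qquad \|\nabla(\phi-\Pi\phi)\|\le C\|\nabla\phi-\mathcal T_p\nabla\phi\|. \tag{5}$$

*Proof.* The degree bounds follow from the formula. Setting $\zeta_j=0$ or $\zeta_j=1$ turns $\Pi$ into the same operator in the remaining variables, applied to the restriction of $\phi$. Adjacent pieces therefore agree on their common face.

The polynomial $\Pi\zeta^\alpha$ has norm at most $3^N$ and degree at most $|\alpha|$, and it equals $\zeta^\alpha$ when $|\alpha|\le p$. Now (5) follows, using $\|\nabla\sum q_\alpha\zeta^\alpha\|=h^{-1}\sum|\alpha||q_\alpha|$ for the second bound. $\square$

### 4.3 The upper bound

**Theorem 1.** Under Assumption 1, for $1\le p\le\log m$ and $d\ge p+d_0$,
$$E_{p,d}(\theta_m)\le\lambda\big(X_0^{C\omega_{m,p}}\setminus X_0\big)+C\omega_{m,p}.$$
In particular, the error tends to zero as $m\to\infty$ with $p$ and $d$ fixed.

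*Proof.* We use two large constants $K\ge2R$ and $K'\ge1$, which depend only on the data. Until the last line, $C$ is independent of both. Put
$$L=\log m,\qquad \varepsilon=K'\omega_{m,p},\qquad \mu=\frac{L}{mp\varepsilon}.$$
Then $h\le\varepsilon$, $\mu\le1$ and $\mu^p\le\varepsilon/(K')^{p}$. We may assume $K\varepsilon\le1$, since otherwise the feasible point $v=0$, $w=1$ proves the claim.

*Step 1: the construction.* Extend $V$ to $\mathbb R^N$ by $V(t,x)=V(\bar t,x)+C(t-\bar t)$, where $\bar t$ is the projection of $t$ onto $[0,1]$. For almost every $y=(t,x)$,
$$V(y)>\operatorname{dist}(x,X)\quad\Longrightarrow\quad\nabla V(y)\cdot\tilde F(y,u)\ge0\quad\forall u\in U. \tag{6}$$
For $t\notin[0,1]$, this holds if the constant in the extension is large. For $0<t<1$, apply the constant control $u$ for a short time $s$. By (2),
$$V(t,x)\le\max\big\{\operatorname{dist}(x,X)+Cs,\ V(t+s,x(t+s))\big\}.$$
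The first entry is smaller than $V(t,x)$ for small $s$, which gives (6).

Define
$$V_1=V+K\varepsilon(t-2),\qquad \chi=-\min\{1,(V_1/\varepsilon)_+\},\qquad \mathcal A=\{0<V_1<\varepsilon\}.$$
Almost everywhere, $\nabla\chi=-1_{\mathcal A}\nabla V_1/\varepsilon$, so $|\nabla\chi|\le C/\varepsilon$. Set
$$\rho(z)=\Big(\frac{L}{\pi\varepsilon^2}\Big)^{N/2}e^{-L|z|^2/\varepsilon^2},\qquad \phi=\rho*\chi, \tag{7}$$
and
$$v=\Pi\phi+K\varepsilon(2-t),\qquad w=1+v(0,\cdot).$$
By Lemma 3, the certificates for (3d) and (3e) are trivial. So is the one for the second inequality of (3b).

*Step 2: the kernel on a cell.* Fix a cell and let $D=\{y:|y-z_c|\le R\varepsilon\}$. If $y\notin D$ and $\zeta$ is complex with $|\zeta_j|\le2$, then $|h\zeta|\le|y-z_c|/5$. Hence
$$|e^{-L\sum_j(z_j-y_j)^2/\varepsilon^2}|\le e^{-L|z_c-y|^2/(2\varepsilon^2)}.$$
Cauchy's estimates and integration give
$$\int_{y\notin D}\|\rho(z-y)\|\,dy\le4^Nm^{-R^2/4}\le m^{-3}. \tag{8}$$

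For $y\in D$, we have $\rho(z-y)=\rho(z_c-y)\Gamma(\mu\zeta)$. Here $\Gamma$ is as in Lemma 2, with $a=2p(y-z_c)/\varepsilon$ and $b=p^2/L$. Write $\Gamma_y(\zeta)=\Gamma(\mu\zeta)$ and $S_y(\zeta)=S(\mu\zeta)$. The coefficient norm of $\Gamma$ is at most $C^p$, so
$$\|\Gamma_y-\mathcal T_p\Gamma_y\|+\|\Gamma_y-S_y\|\le(C\mu)^p\le(C/K')^p\varepsilon. \tag{9}$$

*Step 3: constraint (3a).* Let $P_y(z,u)=-\nabla\chi(y)\cdot F(z,u)$, so that
$$-\mathcal L\phi=\int_{\mathcal A}\rho(z-y)P_y\,dy,\qquad \|P_y\|\le C/\varepsilon.$$
For $y=(t,x)\in\mathcal A\cap D$ we have $t\le3/2$. Hence $V(y)>K\varepsilon/2\ge\operatorname{dist}(x,X)$. By (6) and the Lipschitz continuity of $\tilde F$, for almost every such $y$,
$$P_y(z_c,u)\ge K-C\quad\forall u\in U.$$
Moreover, $\|P_y-P_y(z_c,\cdot)\|\le Ch/\varepsilon\le C$. For large $K$, Assumption 1 and Lemma 1 give $P_y-1\in\mathcal Q_{d_f+1+d_U}$. Lemma 2 then yields
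$$S_yP_y-\Lambda^{-p}=S_y(P_y-1)+(S_y-\Lambda^{-p})\in\mathcal Q_d.$$

Put
$$J=\int_{\mathcal A\cap D}\rho(z_c-y)\,dy,\qquad G=\int_{\mathcal A\cap D}\rho(z_c-y)S_yP_y\,dy.$$
A finite-dimensional convex cone contains the integral of any integrable function with values in it. Thus $G-\Lambda^{-p}J\in\mathcal Q_d$.

Apply (8) and (9) to the integrals for $\mathcal L\phi$ and $\nabla\phi=\rho*\nabla\chi$. With (5) and $m^{-3}/\varepsilon\le\varepsilon$, we obtain
$$\|\mathcal L\Pi\phi+G\|\le(C/K')^pJ+C\varepsilon.$$
The polynomial $\mathcal L\Pi\phi+G$ has degree at most $p+n+d_f$ in $\zeta$. For large $K$ and $K'$, Lemma 1 therefore applies to the bracket in
$$-\mathcal Lv=(G-\Lambda^{-p}J)+\big[\Lambda^{-p}J+K\varepsilon-(\mathcal L\Pi\phi+G)\big].$$
This proves $-\mathcal Lv\in\mathcal Q_d$.

*Step 4: constraint (3b).* The polynomial $\sigma=\int_D\rho(z_c-y)(1+\chi(y))S_y\,dy$ is SOS. By (5), (8) and (9),
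$$\|\phi-\Pi\phi\|+\|1+\Pi\phi-\sigma\|\le C\varepsilon. \tag{10}$$
Since $w=1+\Pi\phi(0,\cdot)+2K\varepsilon$, Lemma 1 gives $w\in\mathcal Q_d(X_i)$ for large $K$.

*Step 5: constraint (3c).* Consider a cell with $z_c=(1-h,x_c)$. Choose $C_1>0$, depending only on the data, with $\|g_j-g_j(x_c)\|\le C_1h$ for all $j$.

Suppose that $g_j(x_c)\le-(N+2)C_1h$ for some $j$. Lemma 1 gives $-g_j-C_1h\in\mathcal Q_d(X_i)$. Adding $g_j$, we see that $\mathcal Q_d(X_T\cap X_i)$ contains a negative constant. It then contains all constants, and by Lemma 1 it contains $v(1,\cdot)$.

Otherwise $V(1,x_c)\le Ch$, so $V\le C\varepsilon$ on $D$. For large $K$, this forces $\chi=0$ on $D$. By (8), $\|\Pi\phi\|\le3^Nm^{-3}$, and Lemma 1 certifies $v(1,\cdot)=\Pi\phi(1,\cdot)+K\varepsilon$.

*Step 6: the objective.* We always have $1+\phi\le1$. If $V(0,x)>4K\varepsilon$, then $\chi=-1$ within distance $R\varepsilon$ of $(0,x)$, so $1+\phi(0,x)\le m^{-3}$. With (10), this gives
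$$\int_Xw\,d\lambda\le\lambda(X_0^{4K\varepsilon})+(2K+C)\varepsilon.$$
Absorbing $K$ and $K'$ into the constants completes the proof. $\square$

## 5 A lower bound for arbitrary splits

In this section, a *feasible point* is any solution of the pointwise inequalities (3) of the following kind. The cells $X_i$ form an arbitrary finite partition of $X$ into closed sets with Lipschitz boundaries. There are at most $m$ time intervals. Each $v_{i,k}$ is a polynomial of degree at most $p$ in $t$, with coefficients that are $C^1$ in $x$.

This includes the feasible points of every relaxation order, after degenerate cells and intervals are discarded. A state is called *regular* if it lies in the interior of a cell. All trajectories in this section are required to stay in $\Omega$.

**Assumption 2.** The vector field does not depend on $t$, and:

1. almost every point of $X_0$ starts a trajectory that lies in $X_T$ throughout $[1,2]$;
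2. some point outside $X_0$ can be steered into the interior of $X_0$;
3. there are an open set $O$ with $X_T\subset O\subset\Omega$ and $c_0>0$ such that every $x\in O$ can be reached at every time $t\in[1/2,1]$ from a set of initial states of measure at least $c_0$.

The second condition says that the ROA still grows with the horizon. The third holds when the target is a small-time locally controllable equilibrium, in both directions of time.

### 5.1 Reduction to one dimension

**Lemma 4.** Let $f$ be independent of $t$, let $(v,w)$ be feasible, let $\gamma$ be a trajectory on a compact interval, and let $\eta>0$. There are probability densities $\varphi_r$, supported within distance $\eta$ of $\gamma(r)$, such that
$$t\mapsto\int v(t,x)\varphi_{t-s}(x)\,dx$$
is nonincreasing on its domain for every $s$.

*Proof.* Approximate the control by a piecewise constant one with values in $U$. This changes $\gamma$ arbitrarily little. Transport a narrow smooth density along the resulting flow, so that $\partial_r\varphi_r=-\operatorname{div}(\varphi_rf)$.

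Away from the time splits and the switching times, the divergence theorem gives the derivative of the displayed function as
$$\sum_i\int_{X_i}\varphi\,\mathcal Lv_{i,k}-\sum_{\{a,b\}}\int_{X_a\cap X_b}\varphi\,(v_{a,k}-v_{b,k})\nu_{a,b}^\top f.$$
This is nonpositive by (3a) and (3e). The jumps at the time splits are nonpositive by (3d). $\square$

These averages are monotone in $t$ for fixed $s$, and piecewise polynomial in $t$ for fixed $t-s$. The next lemma shows that a function with both properties cannot grow quickly in $s$.

**Lemma 5.** For each $\tau\in(0,1]$ there is $c_1>0$ with the following property. Let $1\le p\le c_1\log m$, $a=m^{-1/4}$ and $0<\delta\le1$. Suppose that $W:[1-\tau,1]\times[-1,\delta]\to[a,\infty)$ satisfies:

- $W$ is nondecreasing in $t$;
- $\sigma\mapsto W(t+\sigma,s+\sigma)$ is a polynomial of degree at most $p$ on every interval on which $t+\sigma$ avoids a fixed set of at most $m-1$ split times;
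- $W(t,s)\le3a$ for $s\le0$, and $W(t,\delta)\ge1/2$.

Then $\delta>c_1\omega_{m,p}$.

*Proof.* The constants $C$ in this proof are absolute. Put $M=\log(1/a)=\frac14\log m$. By taking $c_1$ small, we make $m$ large and $p/M$ small. In particular, $3a<1/2$.

*Step 1: a time window in which $W$ changes little.* Cut $[1-\tau,1]$ into $3m$ closed windows of length $H=\tau/(3m)$. At least $m$ of them contain no split time. Set
$$h=\frac H{p+1},\qquad \ell=\Big\lceil\frac{2\delta}{hM}\Big\rceil,\qquad I=\lceil\delta/h\rceil+p\ell,\qquad s_i=\delta-(I-i)h\quad(0\le i\le I).$$
Then $s_0\ge-H-2p\delta/M\ge-1$, and $s_i\le0$ for $i\le p\ell$. Also
$$I/\ell\le M/2+p+1\le M. \tag{11}$$

For a window $[t,t+H]$, write
$$A_i=W(t,s_i),\qquad B_i=W(t+H,s_i),\qquad \beta_i=\log\frac{\min(B_i,1)}{\min(A_i,1)}\ge0.$$
For fixed $i$, the sum of $\beta_i$ over all windows telescopes and is at most $M$. We can therefore fix a window without split times for which
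$$\beta:=\sum_{i<I}\beta_i\le IM/m\le\ell M^2/m. \tag{12}$$
Let $i^*$ be the first index with $B_{i^*}\ge1/2$. Then $p\ell<i^*\le I$, and $B_i-A_i\le\beta_iB_i$ for $i<i^*$.

*Step 2: a difference inequality.* Let $\Delta$ be the forward difference in $i$. The sequence $j\mapsto W(t+jh,s_{i+j})$, $0\le j\le p+1$, is a polynomial of degree at most $p$, so its difference of order $p+1$ vanishes. Its terms lie between $A_{i+j}$ and $B_{i+j}$, and its last term equals $B_{i+p+1}$. Hence, for $i+p+1\le i^*$,
$$|\Delta^{p+1}B_i|\le2^{p+1}\sum_{j=0}^p(B_{i+j}-A_{i+j})\le2^{p+1}\sum_{j=0}^p\beta_{i+j}B_{i+j}. \tag{13}$$

Put $\mathcal N_i=\sum_{q=0}^p\ell^q|\Delta^qB_i|$. For $j\le p$, we have $B_{i+j}=\sum_q\binom jq\Delta^qB_i\le2^p\mathcal N_i$. Since $\Delta^qB_{i+1}=\Delta^qB_i+\Delta^{q+1}B_i$, inequality (13) gives
$$\mathcal N_{i+1}\le\mathcal N_i\Big(1+\frac1\ell+2(4\ell)^p\sum_{j=0}^p\beta_{i+j}\Big).$$
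Iterating up to $i^*-p$, we obtain
$$\tfrac12\le B_{i^*}\le2^p\mathcal N_0\exp\big(I/\ell+(C\ell)^p\beta\big). \tag{14}$$

*Step 3: the initial value $\mathcal N_0$.* Let $P$ be the polynomial of degree at most $p$ that interpolates $B_0,\dots,B_p$. Newton's formula reads
$$B_i-P(i)=\sum_{j=0}^{i-p-1}\binom{i-1-j}{p}\Delta^{p+1}B_j. \tag{15}$$
For $i\le p\ell$, the binomial coefficients are at most $(e\ell)^p$ and $B_i\le3a$. Thus (13) gives
$$|P(i)|\le Y:=3a\big(1+(C\ell)^p\beta\big)\qquad(0\le i\le p\ell).$$
Interpolating at $0,\ell,\dots,p\ell$, we can write $P(i)=\sum_{j\le p}\alpha_j\binom{i/\ell}{j}$ with $|\alpha_j|\le2^jY$.

The value of $\ell^q\Delta^q\binom{i/\ell}{j}$ at $i=0$ is the coefficient of $\xi^j$ in $[\ell((1+\xi)^{1/\ell}-1)]^q$. On $|\xi|\le1/2$, the function in brackets has derivative at most $2$ in modulus, so its modulus is at most $1$. By Cauchy's estimate, the coefficient is at most $2^j$ in modulus. Consequently $\mathcal N_0\le C^pY$.

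*Step 4: conclusion.* Taking logarithms in (14) gives
$$M\le Cp+I/\ell+(C\ell)^p\beta.$$
By (11) and the smallness of $p/M$, we get $(C\ell)^p\beta\ge M/4$. By (12),
$$\ell\ge C^{-1}(m/\log m)^{1/(p+1)}.$$
For small $c_1$, the right-hand side is at least $2$. The definition of $\ell$ then implies
$$\delta\ge\frac{hM\ell}{4}\ge\frac{\tau}{C}\,\frac{\log m}{mp}\Big(\frac m{\log m}\Big)^{1/(p+1)}.$$
Since $p^{1/(p+1)}\le2$, this is at least $\tau\omega_{m,p}/(2C)$. $\square$

### 5.2 The lower bound

**Theorem 2.** Under Assumption 2, there is $c>0$ such that, for $1\le p\le c\log m$, every feasible point with at most $m$ time intervals satisfies
$$E:=\int_Xw\,d\lambda-\lambda(X_0)\ge c\,\omega_{m,p}.$$
The constant is independent of the time splits and of the partition of $X$.

*Proof.* By (3c), the function $v(1,\cdot)$ is at least $-o(1)$ within distance $\eta$ of $X_T$ as $\eta\to0$. Lemma 4 and Assumption 2.1 therefore give $v(0,\cdot)\ge0$ almost everywhere on $X_0$. By (3b),
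$$\int_Xv(0,\cdot)_+\,d\lambda\le E,\qquad \lambda\{x\in X\setminus X_0:v(0,x)\ge-\tfrac12\}\le2E. \tag{16}$$

Lemma 4 also gives $v(t,x)\le v(0,x')$ whenever a regular state $x'$ can be steered to a regular state $x$ in time $t$. Averaging over the initial states in Assumption 2.3, we obtain
$$v(t,x)\le E/c_0\qquad\text{for regular }x\in O\text{ and }t\in[1/2,1]. \tag{17}$$

We next find many states that just miss the ROA. By Assumption 2.2, there are a ball $D\subset\Omega\setminus X_0$, a control with flow $\Phi_r$, and $r_0,\delta_0>0$ such that $\Phi_r(D)\subset X_0$ for $r_0\le r\le r_0+\delta_0$. These trajectories stay in a compact subset of $\Omega$.

Let $\delta\le\delta_0$. Each $x\in D$ has a first index $j\le(r_0+\delta_0)/\delta$ with $\Phi_{j\delta}(x)\in X_0$. One index is shared by a subset of $D$ of measure at least $c\delta$. Take its image under $\Phi_{(j-1)\delta}$ and discard a null set. The flow maps are uniformly bi-Lipschitz, so we obtain a set $Y_\delta\subset\Omega\setminus X_0$ with $\lambda(Y_\delta)\ge c_2\delta$. Each point of $Y_\delta$ can be steered in time $\delta$ to a point that satisfies Assumption 2.1.

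Fix $\tau\le1/2$ so small that $O$ contains the closed $(2\tau\max|f|)$-neighborhood of $X_T$. Let $a=m^{-1/4}$, and note that $\omega_{m,p}\le(\log m/m)^{1/2}\le a$. Put $\delta=c_3\omega_{m,p}$, where
$$c_3=\min\{c_1,\ \delta_0,\ \tau,\ c_0/c_2\}.$$

Suppose that $E<c_2\delta/2$, so that $E\le c_0a$. By (16), some regular $x\in Y_\delta$ has $v(0,x)<-1/2$. Choose a trajectory $\gamma$ on $[-\delta,2]$ with $\gamma(-\delta)=x$ and $\gamma([1,2])\subset X_T$. Using Lemma 4, define
$$W(t,s)=2a-\int v(t,x')\varphi_{t-s}(x')\,dx',\qquad t\in[0,1],\ s\in[-1,\delta].$$
This function is nondecreasing in $t$ and piecewise polynomial along the diagonals. For small $\eta$,
$$W(t,\delta)\ge W(0,\delta)\ge\tfrac12,\qquad W(t,s)\le W(1,s)\le3a\quad(s\le0).$$
For $t\ge1-\tau$, we have $t-s\ge1-2\tau$, so $\varphi_{t-s}$ is supported in $O$ when $\eta$ is small. Then (17) gives $W\ge a$.

Lemma 5 yields $\delta>c_1\omega_{m,p}$, a contradiction. Hence $E\ge c_2c_3\omega_{m,p}/2$. $\square$

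In particular, if $p$ and the number of time intervals stay bounded, the error stays above a positive constant, however finely the state space is split.

### 5.3 The optimal splitting

**Assumption 3.** $\lambda(X_0^\delta\setminus X_0)\le C\delta$ for all $\delta>0$.

**Corollary 1.** Under Assumptions 1–3, for $1\le p\le c\log m$ and $d\ge p+d_0$,
$$c\,\omega_{m,p}\le\inf_\theta E_{p,d}(\theta)\le E_{p,d}(\theta_m)\le C\omega_{m,p}.$$
The infimum is over all splittings with at most $m$ intervals per axis. For the program of [3], where $p=d$, both errors lie between $c\,\omega_{m,d}$ and $C\omega_{m,d-d_0}$ whenever $d_0<d\le c\log m$.

*Proof.* Combine Theorems 1 and 2. For the last upper bound, use the feasible point of Theorem 1 with $p=d-d_0$. $\square$

## 6 Systems without control

The logarithm in Theorem 2 comes from (17), which prevents $v$ from overshooting near the boundary of the ROA. Without control, an overshoot is possible and removes the logarithm. In this section, constants may depend on $p$, and $d_U=0$.

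**Theorem 3.** Let $f=f(x)$ and $X_T=\{x\in X:g(x)\ge0\}$, with $\nabla g\cdot f>0$ on $\{x\in X:g(x)=0\}$. Suppose that the backward trajectories from $X_T$ stay in $\Omega$ for time $1$. Fix $p\ge1$. For $d\ge p+d_0$ and large $m$,
$$c\,m^{-p/(p+1)}\le\inf_\theta E_{p,d}(\theta)\le E_{p,d}(\theta_m)\le C\,m^{-p/(p+1)}.$$
The lower bound holds for all feasible points in the sense of Section 5.

*Proof.* Let $\Phi$ be the flow of $\tilde f$. The set $X_0=\Phi_{-1}(X_T)\subset\Omega$ is forward invariant, and its boundary is smooth and transversal to $f$.

*Lower bound.* Use the windows and the step $h$ of Lemma 5 with $\tau=1$. For small constants $c_1,c_2$, put
$$\ell=\lfloor c_1m^{1/(p+1)}\rfloor,\qquad \delta=\ell h,\qquad I=(p+1)\ell,\qquad s_i=\delta-(I-i)h.$$
Suppose that $E\le c_2\delta$. The set $Y_\delta=\Phi_{-\delta}(X_0)\setminus X_0$ has measure at least $c\delta$. Inequalities (16) still hold, so each function $b_i(x)=v(0,\Phi_{(I-i)h}x)_+$ has mean at most $Cc_2$ on $Y_\delta$.

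By Markov's inequality, there is $x\in Y_\delta$ for which all the states $\Phi_{(I-i)h}x$ are regular and
$$v(0,x)<-\tfrac12,\qquad \sum_{i\le I}b_i\le I,\qquad \sum_{j\le p}b_{j\ell}\le Cc_2.$$
Apply Lemma 4 to $\gamma(r)=\Phi_{r+\delta}x$, and set $W(t,s)=-\int v(t,\cdot)\varphi_{t-s}$. For small $\eta$, we have $W(t,s_i)\ge-b_i-c_2$ for all $i$, $W(t,s_i)\le c_2$ for $i\le p\ell$, and $W(t,s_I)\ge1/2$.

Define $A_i,B_i,i^*,P$ as in Lemma 5. The sum of $\min(B_i,1)-\min(A_i,1)$ over all indices and windows is at most $C\ell$. Some window without split times therefore has $\sum_{i<i^*}(B_i-A_i)\le C\ell/m$. The first inequality of (13), together with (15), gives
$$|B_i-P(i)|\le C\ell^{p+1}/m\le Cc_1\qquad(i\le i^*).$$
Thus $|P|\le C(c_1+c_2)$ at $0,\ell,\dots,p\ell$, and hence on $[0,I]$. This contradicts $B_{i^*}\ge1/2$ when $c_1,c_2$ are small. So $E>c_2\delta\ge cm^{-p/(p+1)}$.

*Upper bound.* Now let $h=1/m$ and $\varepsilon=m^{-p/(p+1)}$, so that $(h/\varepsilon)^p=\varepsilon$. We choose $K$ large and then $m$ large, with $K\varepsilon\le1$. Let $\bar t$ be the projection of $t$ onto $[-1,2]$, and define
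$$\sigma(t,x)=\tilde g(\Phi_{1-\bar t}x),\qquad b=e^{K(2-\bar t)-|\sigma|/\varepsilon},\qquad \chi=b-\min\{1,(-\sigma/\varepsilon)_+\}.$$
Take $\phi=\rho*\chi$, with $L=1$ in (7), and put $v=\Pi\phi$ and $w=1+v(0,\cdot)$.

The function $\log b$ is $(C/\varepsilon)$-Lipschitz, and $|\nabla\chi|\le Cb/\varepsilon$. For $-1<t<2$, the function $\sigma$ is constant along trajectories, so $\nabla\chi\cdot\tilde F=-Kb$ almost everywhere there. It follows that, for complex $z$ with $|z-z_c|\le\varepsilon$ and almost every $y$,
$$|\nabla\chi(y)\cdot F(z)+Kb(y)|\le C(1+|y-z_c|/\varepsilon)\,b(y).$$
When the time coordinate of $y$ is outside $(-1,2)$, this holds simply because $|y-z_c|\ge1$.

Put $J=b(z_c)$. Integration against the Gaussian gives $|\nabla\phi|\le CJ/\varepsilon$ and $|\mathcal L\phi|\le CKJ$ on this complex ball. It also gives
$$(\rho*b)(z_c)\ge cJ,\qquad -\mathcal L\phi(z_c)\ge(cK-C)J.$$
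By Cauchy's estimates and Lemma 3,
$$\|\mathcal Lv-\mathcal L\phi(z_c)\|\le C(1+Kh/\varepsilon)J,\qquad \|v-\phi(z_c)\|\le C(h/\varepsilon)J.$$
Since $h/\varepsilon\to0$, Lemma 1 certifies (3a). It also certifies (3b), because $1+\phi(z_c)\ge cJ$.

For (3c), Step 5 of Theorem 1 leaves only the cells with $\sigma(z_c)\ge-Ch$. The subtracted term in $\chi$ is at most $e^{-\sigma/\varepsilon}$, so on these cells its convolution at $z_c$ is at most $Ce^{-K}J$. Hence $\phi(z_c)\ge cJ/2$, and Lemma 1 applies again.

Finally, $1+\chi\le b+\min\{1,e^{1+\sigma/\varepsilon}\}$. Therefore
$$w\le1_{X_0}+C_Ke^{-|\sigma(0,\cdot)|/\varepsilon},$$
where $C_K$ depends also on $K$. The last term has integral $O(\varepsilon)$, because $\sigma(0,\cdot)$ vanishes only on $\partial X_0$, where it is smooth with nonzero gradient. $\square$

## 7 Examples and program size

### 7.1 The two benchmark systems

Both examples of [3] have $T=1$ and $X_T=\{0\}$, which we describe by $\pm x_j\ge0$. They are control-affine with $U$ a ball, so Assumption 1 holds. Both are small-time locally controllable at the origin in both directions of time, which gives Assumption 2.3.

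In both examples, backward trajectories from the origin stay in $X$ for time $1$. Given a point of $X_0^\delta$, run a nearly optimal control for (2) backward from the origin. Gronwall's inequality shows that the point lies within $C\delta$ of $X_0$. Assumption 3 thus reduces to a volume bound for a neighborhood of $\partial X_0$.

**Double integrator.** Here $X=[-0.7,0.7]\times[-1.2,1.2]$ and $|u|\le1$. Trajectories that reach the origin within time $1$ satisfy $|x_1|\le1/2$ and $|x_2|\le1$, which gives Assumption 2.1. The point $(0.3,0)$ needs time $2\sqrt{0.3}>1$ and verifies Assumption 2.2. The ROA is convex, so Assumption 3 holds.

**Brockett integrator.** Here $\dot x=(u_1,u_2,u_1x_2-u_2x_1)$, $X=[-1,1]^3$ and $|u|\le1$. A trajectory that reaches the origin at time $1$ satisfies $|(x_1,x_2)|\le1-t$ and $|x_3|\le1/2$, which gives Assumption 2.1. The point $(0,0,0.2)$ needs time $\sqrt{0.4\pi}>1$ and verifies Assumption 2.2.

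By the minimal-time formula in [2, Section V-B], $\partial X_0$ lies in the surface of revolution with profile
$$\Big(\frac{\sin\vartheta}{\vartheta},\ \frac{\vartheta-\sin\vartheta\cos\vartheta}{2\vartheta^2}\Big),\qquad|\vartheta|\le\pi.$$
This surface is a Lipschitz image of a rectangle, so Assumption 3 holds.

Corollary 1 therefore applies to both systems.

### 7.2 Splitting compared with raising the degree

**Corollary 2.** Under Assumptions 1 and 3, an error of at most $\eta\le1/2$ is achieved by a split SDP with $O(\eta^{-(n+1)})$ semidefinite blocks, each of order $O(\log^{n+n_u+1}(1/\eta))$.

Suppose also that, near some point of $\Omega$, the set $X_0$ is one side of a $C^1$ hypersurface. Then the unsplit SDP needs a block of order at least $c\,\eta^{-(n+n_u+1)}$, and hence at least $c\,\eta^{-2(n+n_u+1)}$ scalar unknowns.

*Proof.* For $p=\lfloor\log m\rfloor$ we have $\omega_{m,p}\le2e/m$. Apply Theorem 1 with $m=\lceil C/\eta\rceil$ and $d=p+d_0$.

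For the second statement, we use the classical bound $\int_{-1}^1|\operatorname{sign}s-q(s)|\,ds\ge c/d$ for polynomials $q$ of degree $d$. It follows by testing against the sign of the Chebyshev polynomial of the second kind of odd degree $k\in\{d+1,d+2\}$. That sign function is orthogonal to $q$ and has inner product $\pm2\tan(\pi/(2k+2))$ with $\operatorname{sign}s$.

Apply this bound on parallel segments of fixed length centered on the hypersurface. Since $w\ge1_{X_0}$, the error is at least $c/d$, so $d\ge c/\eta$. The Gram matrix for (3a) involves $n+n_u+1$ variables and therefore has the stated order. $\square$

### 7.3 The degree offset cannot be removed

The quantity $d_0$ must grow with $n$. This reflects the loss of approximation order of continuous splines of fixed total degree on rectangular meshes (compare [15]).

Take $\dot x=u$ with $|u|\le1$, $X=[-2,2]^n$, $X_T=\{0\}$, $T=1$ and $n\ge2$. The ROA is the unit ball, and (3e) forces $v(0,\cdot)$ to be continuous. If $d<n$, the alternating sum of $v(0,\cdot)$ over the vertices of any axis-aligned box vanishes. Indeed, it vanishes for boxes inside one cell, and it is additive under subdivision.

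Choose a box with one vertex outside the ball and all others in its interior, and consider its small translates. If the error tended to zero, then $v(0,\cdot)$ would tend to zero in $L^1(X_0)$, and hence also in $L^1$ near the outer vertex. This contradicts $w\ge1+v(0,\cdot)$. Thus no sequence of splittings converges when $d<n$.

## 8 Conclusion

We have shown that spatio-temporal splitting converges at a fixed relaxation order, and we have determined the order of the best error it can achieve. Under Assumptions 1–3, this order is $(\log m/(mp))^{p/(p+1)}$ for $p\le c\log m$, and equidistant splits attain it. Optimization of the splits as in [3] can improve the constant, which may matter at practical sizes, but it cannot improve the rate.

The lower bound uses only the polynomial dependence on time between common time splits. It therefore also covers oblique and curved partitions of the state space. It does not cover time splits that vary between state cells, or cell boundaries that move with time. These are the natural candidates for a better decomposition. The exact order for $p\gg\log m$ is also not determined here.
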